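\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\title[Maximum likelihood and the length of sequences]{Maximum likelihood can need polynomially many sites when polylogarithmically many suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that maximum likelihood estimation (MLE) of a phylogeny can be far from optimal, even when the model is correct. For every stationary two-state model with unequal state frequencies, we construct trees with $n$ leaves that a distance method recovers from $(\log n)^{O(1)}$ sites, but for which MLE, given more than $\sqrt n$ sites, returns a wrong tree with probability tending to one. In Section~\ref{bias} we show that fitting the edge lengths creates a small bias, which the pruning recursion amplifies. In Sections~\ref{global} and~\ref{proof} we show that this bias decides the global maximum of the likelihood.
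\end{abstract}

\maketitle

\section{Review of parametric MLE in phylogeny}

Suppose that a discrete object is to be recovered from $k$ independent samples, whose distribution on a finite set $U$ depends on the object and on some nuisance parameters. Parametric MLE maximizes the likelihood over both and reports the object. Let $d$ be the infimum of the variational distance $\sum_u|p_u-q_u|$ between the generating distribution $p$ and the distributions $q$ that belong to other objects. Steel and Sz\'ekely \cite[Theorem 3.3]{inv3} proved that $O(|U|/(\varepsilon d^4))$ samples make the error probability at most $\varepsilon$. They also built an example in which $d$ is constant and MLE, misled by its nuisance parameters, needs order $|U|$ samples.

Their motivation was phylogeny, where the object is a tree with $n$ leaves and the nuisance parameters are its edge lengths. Here it is often possible to succeed with a number of samples that is polylogarithmic in $n$ \cite{essw}. The natural question is whether MLE does equally well, or whether the failure seen in their example can also occur for trees. We show that it can.

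We use the stationary two-state model, with a known distribution $\pi=(\pi_0,\pi_1)$, where $\pi_0,\pi_1>0$. Each edge $e$ of a binary tree with labelled leaves has a \emph{length} in $[0,\infty]$, and its \emph{parameter} $\theta_e\in[0,1]$ is the exponential of minus that length. The state at an arbitrary root is drawn from $\pi$. Along $e$, the state is copied with probability $\theta_e$ and otherwise redrawn from $\pi$. Each \emph{site} is an independent run of this process, and we observe its \emph{pattern} $x$ of leaf states. Uniform $\pi$ gives the CFN model.

\begin{theorem}\label{main}
Suppose that $\pi_0\ne\pi_1$. There is a constant $c_0$ such that, for infinitely many $n$, there are a binary tree $T$ with $n$ leaves and edge lengths in $[1/10,\,c_0\log\log n]$, and an integer $k\ge\sqrt n$, with the following properties.
\begin{itemize}
\item[(i)] We have $d\ge(\log n)^{-c_0}$. A polynomial-time distance method returns $T$ with probability $1-o(1)$ from any number of sites exceeding $(\log n)^{c_0}$.
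\item[(ii)] Given $k$ sites, with probability $1-o(1)$ there is a tree $T'\ne T$, with lengths in the same interval, whose log-likelihood exceeds by at least $k(\log n)^{-c_0}$ the maximum attainable on $T$ with lengths in $[0,\infty]$.
\end{itemize}
\end{theorem}

Thus MLE fails whether the lengths are unrestricted or are confined to the stated interval. For no $\delta>0$ does MLE obey a sample size bound of the form $n^{1/2-\delta}d^{-O(1)}$. In the other direction, order $d^{-2}n\log(2n/d)$ sites always suffice (Proposition~\ref{upper}).

MLE is consistent \cite{chang}, and the first explicit bounds for it were exponential in $n$ \cite{inv2}. Roch and Sly \cite{rs} obtained a polynomial bound, and an optimal logarithmic bound for short edges. They consider symmetric models, with both the true and the fitted lengths restricted to a grid. Continuous lengths on a known CFN tree are studied in \cite{clr}.

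Several negative results are related to ours. Susko and Roger \cite{sr} discuss the finite-sample bias of MLE toward joining long branches. Likelihood can be inconsistent if each short locus has its own edge lengths \cite{rnw}, or if ancestral sequences are optimized as well \cite{mrs}. In these two cases the number of parameters grows with the number of sites, as in the examples of Neyman and Scott \cite{ns}. Closest in spirit is the work of Ho and Susko \cite{hs}. They show that, on a star with many leaves and estimated edge lengths, likelihood estimates of \emph{ancestral states} can be inconsistent under non-symmetric models. We know of no earlier superpolynomial separation between ordinary MLE of the tree and another method under a correct homogeneous model.

The mechanism is as follows. Take a clade in which the number of lineages doubles each time the correlation drops by a factor $\vartheta$. In the pruning recursion \cite{fels}, each doubling multiplies the variance of independent errors by $2\vartheta^2$, but multiplies a common shift by $2\vartheta$. We work at the Kesten--Stigum point $2\vartheta^2=1$ \cite{ks}, where noise does not grow and a shift grows by a total factor of order $\sqrt n$. When $\pi_0\neq\pi_1$, fitting the edge lengths produces a common shift proportional to $1/k$. Two distant clades therefore acquire the same shift in their fitted ancestral states, and MLE mistakes it for a correlation.

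\section{The construction and basic estimates}\label{basic}

\subsection{Construction}
Let $h$ be a large integer, and put
\[
\lambda=2^{-1/4},\qquad \epsilon=h^{-\alpha},\qquad \eta=h^{-\beta},\qquad \tau=\eta^5 .
\]
We choose the constant $\alpha$ large, and then $\beta$ much larger.

Let $K_0$ be a single vertex. The rooted tree $K_{j+1}$ has a root with two children. One child is terminal, and the children of the other are the roots of two copies of $K_j$. Join the roots of two copies of $K_h$ to a new root $o$. The terminal vertices of the resulting tree are called \emph{tips}, its other vertices are \emph{inner}, and the edges ending at tips are \emph{stalks}. Attach two leaves to every tip, and call the result $A$. Give each stalk the parameter $\epsilon$ and every other edge the parameter $\lambda$.

To form $T$, take two copies $A_1,A_2$ of $A$ and a path $a_1p_1p_2a_2$ whose three edges have parameter $\lambda$. Join the root $o_j$ of $A_j$ to $p_j$ by an edge with parameter $\tau$. Then $T$ has $n=2^{h+4}-6$ leaves, and its lengths are as required. We take
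\[
k=\lceil\sqrt n/\eta\rceil .
\]
In both $A$ and $T$, each subtree cut off by an edge has a leaf within a bounded number of edges of its root.

The letters $C,c$ denote positive constants depending only on $\pi$. We write $H$ for a power of $h$ whose exponent depends only on $\pi$, and $L$ for one whose exponent may also depend on $\alpha$, but not on $\beta$. Their values may change from line to line. Thus $\epsilon H\to0$ and $L\sqrt\eta\to0$ wherever these expressions occur, while $k^{-1/2}$ is smaller than every fixed power of $\eta$.

``Whp'' means with probability $1-o(1)$. An event is \emph{negligible} if its probability is smaller than every fixed power of $1/n$. All functions that we integrate are bounded by $n^{O(1)}$, so we omit the contributions of negligible events to expectations. A bar denotes the average over the $k$ sites. The true parameter vector is $\theta^*$. Expectations are taken under $\theta^*$, and functions are evaluated there, unless another argument is shown. Vector norms are Euclidean, and matrix norms are operator norms, except for the Hilbert--Schmidt norm $\|\cdot\|_{\HS}$.

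Until Section~\ref{global} we consider $A$ on its own. The two edges at $o$ then share one parameter, since only their product can be identified. We write $P_\theta(x)$ for the pattern probability, $\ell=\log P_\theta$, $s=\nabla\ell$, and $I=\EE ss^T$.

\subsection{Messages and concentration}
Code the states by a variable $\xi$ that has mean $0$ and variance $1$ under $\pi$. Then $\xi^2=1+\gamma\xi$ for a constant $\gamma$, and $\gamma\ne0$ because $\pi_0\ne\pi_1$. The transition probability from $\xi$ to $\xi'$ along $e$ is $\pi(\xi')(1+\theta_e\xi\xi')$. Let $\theta_{uv}$ be the product of the parameters on the path from $u$ to $v$.

For adjacent $u,v$, the \emph{message} $m_{uv}$ is the conditional mean of $\xi_u$, under $\theta$, given the leaves on $u$'s side of the edge. Put $y_{uv}=\theta_{uv}m_{uv}$. For a leaf $u$ we have $m_{uv}=\xi_u$. Otherwise, if $y,y'$ enter $u$ from its other neighbours (with $y'=0$ at $o$), Bayes' rule gives
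\begin{equation}\label{rec}
m_{uv}=y\oplus y':=\frac{y+y'+\gamma yy'}{1+yy'} .
\end{equation}
Moreover,
\begin{equation}\label{cut}
P_\theta(x)=P_\theta(\text{$u$'s side})\,P_\theta(\text{$v$'s side})\,(1+\theta_{uv}m_{uv}m_{vu}),
\end{equation}
and the last factor lies between $1-\theta_{uv}$ and $C$. For a tip $g$ with inner neighbour $v$, write $x_g$ for the states of its two leaves, $m_g=m_{gv}$ and $y_g=y_{vg}$.

Let $\Gamma_{uv}=\lambda^{\operatorname{dist}(u,v)}$, where the distance counts edges. In such expressions we identify an edge, a message or a parameter with an adjacent vertex, which affects only constants. Let $U_{uv}=\Gamma_{uv}$ if $v=u$ or $v$ is below $u$, and $U_{uv}=0$ otherwise. At most $C2^{j/2}$ vertices lie $j$ edges below a given vertex. Hence the part of $U$ at distance $j$ has rows of bounded norm with disjoint supports. Since $\Gamma\le U^TU$ entrywise,
\begin{equation}\label{gamma}
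\|U\|\le Ch,\qquad \|\Gamma\|\le Ch^2 .
\end{equation}

\begin{lemma}\label{conc}
Let $\Omega'$ be a set of patterns with negligible complement. Suppose that
\[
|f(x)-f(x')|\le\sum_{g:\,x_g\ne x'_g}b_g\qquad(x,x'\in\Omega').
\]
Then $f$ has standard deviation at most $Ch\|b\|$. For $j$ independent patterns, the probability that they all lie in $\Omega'$ and that the average of $f$ differs from $\EE f$ by more than $h^2\|b\|/\sqrt j$ is at most $2e^{-ch^2}$.
\end{lemma}

\begin{proof}
Extend $f$ from $\Omega'$ to all patterns, keeping the Lipschitz bound and not enlarging its range. Reveal the states from $o$ downward. The processes started from the two possible states at $u$ can be coupled so that they disagree at a tip $g$ below $u$ with probability at most $\Gamma_{ug}$. So the martingale increment at $u$ is at most $(Ub)_u$, and the increment at a leaf of $g$ is at most $b_g$. Apply (\ref{gamma}) and Azuma's inequality.
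\end{proof}

Given a set $\Omega$ of patterns, we say that $f$ has \emph{order $p$} on a vertex set $V$ if, for $x,x'\in\Omega$,
\[
|f(x)|\le\epsilon^pH,\qquad |f(x)-f(x')|\le\epsilon^pH\sum_{g:\,x_g\ne x'_g}\ \sum_{v\in V}\Gamma_{vg}.
\]
Orders add under multiplication. For an inner vertex $u$, define the linearized message $m^0_{uv}=\sum_g\theta_{ug}m_g$, where $g$ runs over the tips on $u$'s side.

\begin{lemma}\label{typical}
There is a set $\Omega$ with negligible complement such that, for every inner vertex $u$ and neighbour $v$, the functions $m_{uv}$ and $m^0_{uv}$ have order $1$ at $u$, and their difference has order $2$ at $u$.
\end{lemma}

\begin{proof}
Treat the messages in the order in which (\ref{rec}) computes them. Consider the patterns for which all earlier messages from inner vertices are at most $\epsilon h^5$ in absolute value. In that range the partial derivatives of $\oplus$ are $1+O(\epsilon h^5)$, and paths have $O(h)$ edges. So on these patterns $m_{uv}$ satisfies the Lipschitz bound with $b_g=C\epsilon\Gamma_{ug}$. It has mean zero. By Lemma~\ref{conc}, it is the first message to exceed $\epsilon h^5$ with probability at most $2e^{-ch^2}$. Summing over the $O(n)$ messages proves the claim for $m_{uv}$. Lemma~\ref{conc} applies directly to $m^0_{uv}$.

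Next, $m_{uv}-m^0_{uv}=\sum_w\theta_{uw}r_w$. Here $w$ runs over the inner vertices on $u$'s side, and $r_w=y\oplus y'-y-y'$ is the nonlinear term at $w$. The function $r_w$ has order $2$ at $w$, and it depends on $x_g$ only if $w$ lies between $u$ and $g$. So the difference has Lipschitz constants $\epsilon^2H\Gamma_{ug}$. It too has mean zero, and Lemma~\ref{conc} bounds its size.
\end{proof}

We fix this $\Omega$. By (\ref{rec}), every message and every coordinate of $s$ has order $0$ at its own location.

\begin{lemma}\label{var}
If $f_i$ has order $p$ at $i$, then Lemma~\ref{conc} applies to $\sum q_if_i$ with $\|b\|\le\epsilon^pH\|q\|$. If $f_{ij}/\Gamma_{ij}$ has order $p$ on the path from $i$ to $j$, then it applies to $\sum q_{ij}f_{ij}$ with $\|b\|\le\epsilon^pH\|q\|_{\HS}$.
\end{lemma}

\begin{proof}
Let $|q|$ be the entrywise absolute value. In the first case take $b=\epsilon^pH\,\Gamma|q|$. In the second, $\Gamma_{ij}=\Gamma_{iv}\Gamma_{vj}$ for $v$ on the path, so we may take $b_g=\epsilon^pH\sum_v\Gamma_{gv}(\Gamma|q|\Gamma)_{vv}$. Now use (\ref{gamma}).
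\end{proof}

\subsection{Dependence on the parameters}
Fix $x\in\Omega$. Let the vector $z(\theta)$ list all parameters and messages, and let $J$ be its Jacobian at $\theta^*$. Define a norm on perturbations of $\theta$ by
\[
\|\delta\|_x=\|J\delta\|_4 .
\]
A function is \emph{local} at $v$ if it depends only on the coordinates of $z$ within a bounded distance of $v$, and is holomorphic and bounded by $C$ in a complex neighbourhood of fixed radius of their true values. Examples are the messages, the posterior mean of $\xi_v$, the logarithm of the last factor in (\ref{cut}), and the coordinates of $s$.

\begin{lemma}\label{smooth}
For $x\in\Omega$ the entries of $J$ are $O(\Gamma_{uv})$, so $\|\delta\|_x\le H\|\delta\|$. Let $F=\sum_vq_v\phi_v$, where $\phi_v$ is local at $v$ and $\|q\|\le L$. Then $\|\nabla F\|\le L$ and $\|\nabla^2F\|_{\HS}\le L$ at $\theta^*$. Moreover, for $\|\delta\|_x\le1/H$ and $j=2,3$,
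\[
\bigl|D^jF(\theta^*+\delta)[\delta_1,\dots,\delta_j]\bigr|\le L\|\delta_1\|_x\cdots\|\delta_j\|_x .
\]
If $F$ is a single local function, this also holds for $j=1$.
\end{lemma}

\begin{proof}
Let $K$ be the Jacobian of the right side of (\ref{rec}) with respect to the messages. The entries of $(1-K)^{-1}$ are products of partial derivatives along paths. Each factor is at most $\lambda(1+\epsilon H)$ in absolute value, except for at most two bounded factors at tips. Thus $(1-K)^{-1}$ and $J$ have entries $O(\Gamma_{uv})$ and norm at most $H$. This also bounds $\nabla F$.

For complex $\delta$, write $z(\theta^*+\delta)=z(\theta^*)+J\delta+\mathbf r$. Then $(1-K)\mathbf r$ is the vector of quadratic Taylor remainders of the equations (\ref{rec}). Each variable occurs in boundedly many equations, so
\[
\|\mathbf r\|\le H\|J\delta+\mathbf r\|_4^2\le H(\|\delta\|_x+\|\mathbf r\|)^2
\]
as long as $\|J\delta+\mathbf r\|_\infty\le c$. By continuity along rays, $\|\mathbf r\|\le H\|\delta\|_x^2$ throughout a ball $\|\delta\|_x\le1/H$, and no denominator vanishes there. By the Cauchy--Schwarz inequality, $F$ differs from its affine Taylor polynomial by at most $L\|\delta\|_x^2$ on this ball. A single local function is itself bounded there. Cauchy's estimates on a smaller ball give the bounds on $D^jF$.

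Finally, the chain rule gives $\nabla^2F=J^TDJ$. Here $D$ is a combination of the Hessians, in $z$, of the $\phi_v$ and of the equations (\ref{rec}). The coefficients of the former are $q$, and those of the latter are $(1-K^T)^{-1}$ applied to the gradient of $F$ in the messages. Both vectors have norm at most $L$. These Hessians have bounded size and bounded overlap, so $\|D\|_{\HS}\le L$.
\end{proof}

\begin{lemma}\label{kl}
For every parameter vector $\theta$ on $A$ we have $\EE[\ell(\theta^*)-\ell(\theta)]\ge\|\theta-\theta^*\|^2/L$. In particular, $\Sigma:=I^{-1}$ satisfies $\|\Sigma\|\le L$.
\end{lemma}

\begin{proof}
By continuity we may assume that all parameters lie in $(0,1)$. Suppress $o$. For an edge $e=uv$, choose a nearby leaf in each of the four subtrees adjacent to $e$. If $e$ is pendant, use its leaf and two others in the same way. Condition on the states at any set of leaves other than the chosen ones. The process is still Markov on the tree, and the odds ratio of $(\xi_u,\xi_v)$ is unchanged. This ratio is an increasing function of $\theta_e$ whose derivative is bounded below.

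We recover the ratio from the conditional law of the chosen leaves by the moment formulas for binary latent variables \cite{pt}. Correlations $\varrho$ are positive and multiply along paths. If $a,a',a''$ lie in the three directions from $u$, then $\varrho_{au}^2=\varrho_{aa'}\varrho_{aa''}/\varrho_{a'a''}$. The mean of the product of their standardized states is $\varrho_{au}\varrho_{a'u}\varrho_{a''u}$ times the skewness of $\xi_u$. These formulas determine the laws of $\xi_u$ and $\xi_v$, and then $\varrho_{uv}$, and hence the odds ratio.

Under $\theta^*$, whatever the conditioning, the cell probabilities involved are at least $c$ and the correlations are at least $c\epsilon^2$. So the formulas are $L$-Lipschitz within distance $1/L$ of the true conditional law. Consequently $|\theta_e-\theta_e^*|$ is at most $L$ times the variational distance between the two conditional laws. (Beyond distance $1/L$ this is trivial.)

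Split the edges into boundedly many classes, within each of which the chosen sets of leaves are disjoint. For each class apply the chain rule for Kullback--Leibler divergence and Pinsker's inequality, and then average over the classes.
\end{proof}

\section{The bias of the fitted ancestral state}\label{bias}

Let $\mu(x,\theta)$ be the posterior mean of $\xi_o$. Under $P_\theta$ it has mean zero. We show that its sample average at the fitted parameters is much larger than $k^{-1/2}$.

In $L^2(P_{\theta^*})$, let $\TT$ be the span of the coordinates of $s$, and let $\Pi$ be the orthogonal projection onto $\TT$. Put
\[
\CC=\tr(\Sigma\nabla^2P)/P,\qquad B=\langle\mu-\Pi\mu,\ \CC\rangle .
\]
A change of coordinates alters $\CC$ by an element of $\TT$, so it does not alter $B$. Also put $\psi=\Sigma s$, $\chi=\overline\psi$ and $\tilde\theta=\theta^*+\chi$.

\subsection{A local maximum of the likelihood}
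The term $-B/2k$ below is the classical bias of a profile score \cite{mt}. The point is that the expansion stays valid with order $n$ parameters and only about $\sqrt n$ sites.

\begin{proposition}\label{fit}
Whp the following hold.
\begin{itemize}
\item[(i)] Every sampled pattern $x_i$ lies in $\Omega$ and satisfies $\|\chi\|_{x_i}\le L\sqrt\eta$.
\item[(ii)] We have $\|\nabla\overline\ell(\tilde\theta)\|\le L\eta$, and $\|\nabla^2\overline\ell(\tilde\theta+\delta)+I\|\le L(\sqrt\eta+\|\delta\|)$ for $\|\delta\|\le1/L$.
\item[(iii)] There is a critical point $\hat\theta$ of $\overline\ell$ with $\|\hat\theta-\tilde\theta\|\le L\eta$, such that $\overline\ell(\theta)\le\overline\ell(\hat\theta)-\|\theta-\hat\theta\|^2/L$ whenever $\|\theta-\hat\theta\|\le1/L$.
\item[(iv)] $\overline\mu(\hat\theta)=-B/(2k)+O(L\eta^{3/2})$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a vector $q$ with $\|q\|\le L$. By Lemmas~\ref{conc}, \ref{var} and~\ref{kl}, outside a negligible event $|q\cdot\psi|\le L$, and a sum of at most $k$ independent copies of $q\cdot\psi$ is at most $L\sqrt k$ in absolute value. Write $\chi=\psi(x_i)/k+\chi_i$, so that $\chi_i$ is independent of $x_i$. Take for $q$ the coordinate vectors, and then the rows of $J(x_i)$. This gives
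\begin{equation}\label{chi}
\|\chi\|\le L\sqrt{n/k},\qquad \|\psi(x_i)/k\|_{x_i}\le L\eta,\qquad \|\chi_i\|_{x_i}\le Ln^{1/4}k^{-1/2}\le L\sqrt\eta ,
\end{equation}
which proves (i).

On $\Omega$ the entries of $\nabla^2\ell$ are $O(\Gamma_{ef})$. Hoeffding's inequality, applied entrywise, and (\ref{gamma}) give $\|\nabla^2\overline\ell(\theta^*)+I\|\le L/\sqrt k$. Apply Lemma~\ref{smooth} to $q\cdot s$ for unit vectors $q$. This gives the Hessian bound in (ii). Since $\overline s=I\chi$, it also gives
\[
\|\nabla\overline\ell(\tilde\theta)\|\le\|(I+\nabla^2\overline\ell(\theta^*))\chi\|+L\eta\le L\eta .
\]
By (ii) and Lemma~\ref{kl}, $\overline\ell$ is $(1/L)$-strongly concave on a ball of radius $1/L$ about $\tilde\theta$. Part (iii) follows.

For (iv), let $q=\Sigma\,\EE\nabla\mu$, so that $\|q\|\le L$, and let $F(x,\theta)=\mu(x,\theta)+q\cdot s(x,\theta)$. Then $\EE\nabla F=0$, and $\sum_xP_\theta F(x,\theta)=0$ for every $\theta$. Differentiating this identity once shows that $F(\theta^*)=\mu-\Pi\mu$. Differentiating it twice shows that, with $Q=\nabla^2F$,
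\begin{equation}\label{bartlett}
\EE[\nabla F\cdot\psi]+\tfrac12\EE\tr(\Sigma Q)=-B/2 .
\end{equation}
As $\hat\theta$ is critical, $\overline\mu(\hat\theta)=\overline F(\hat\theta)$. Whp $\|\nabla\overline F(\theta^*)\|\le L/\sqrt k$. So by Lemma~\ref{smooth}, $\|\nabla\overline F\|\le L\sqrt\eta$ on the segment from $\tilde\theta$ to $\hat\theta$. Taylor's formula and (\ref{chi}) now give
\[
\overline\mu(\hat\theta)=\overline F+\frac1{k^2}\sum_{i,j}\nabla F(x_i)\cdot\psi(x_j)+\frac1{2k}\sum_iQ(x_i)[\chi_i,\chi_i]+O(L\eta^{3/2}).
\]

The first term has mean zero and variance $O(1/k)$. In the second, the terms with $i\ne j$ have total mean zero and variance at most $L/k^2$. Those with $i=j$ have total mean $\EE[\nabla F\cdot\psi]/k$ and variance at most $Ln/k^3$.

For the third term, condition on $x_i\in\Omega$ and write $Q=Q(x_i)$. Then $Q[\chi_i,\chi_i]$ has mean $(k-1)k^{-2}\tr(\Sigma Q)$. Its variance is at most
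\[
2k^{-2}\tr(Q\Sigma Q\Sigma)+k^{-3}\EE\,Q[\psi,\psi]^2\le L/k^2+Ln/k^3 ,
\]
because $\|Q\|_{\HS}\le L$ and, outside a negligible event, $|Q[\psi,\psi]|\le L\|\psi\|_{x_i}^2\le L\sqrt n$. Finally $|\tr(\Sigma Q)|\le L\sqrt n$, so the sample average of this trace is whp within $L\sqrt{n/k}$ of its mean.

All these fluctuations contribute $o(\eta^2)$ whp, and (\ref{bartlett}) gives (iv).
\end{proof}

\subsection{The bias does not vanish}

\begin{proposition}\label{nonzero}
If $\alpha$ is large enough, then $|B|\ge c\epsilon\sqrt n$.
\end{proposition}

\begin{proof}
\emph{Step 1: an exact identity.} Write $\equiv$ for equality modulo $\TT$. At a non-leaf vertex $v$, let $y_1,y_2,y_3$ be the incoming values $y_{wv}$, with $y_3=0$ at $o$. Let $e_1,e_2,e_3$ be their elementary symmetric functions. Put $Z_v=1+e_2+\gamma e_3$ and $t_v=e_3/Z_v$. The posterior mean of $\xi_v$ is
\[
\mu_v=\bigl(e_1+\gamma e_2+(1+\gamma^2)e_3\bigr)/Z_v .
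\]
The derivatives of $\ell$ in $\log\theta_e$, for the edges $e$ at $v$, sum to $(2e_2+3\gamma e_3)/Z_v$. Hence $\mu_v\equiv e_1/Z_v+(1-\gamma^2/2)t_v$.

For a neighbour $w$ of $v$ we have $\mu_v=m_{vw}\oplus y_{wv}$ and $\mu_w=m_{wv}\oplus y_{vw}$. Also $m_{vw}m_{wv}/(1+m_{vw}y_{wv})\in\TT$. Therefore
\[
\frac{\theta_{vw}(\mu_w-\theta_{vw}\mu_v)}{1-\theta_{vw}^2}\equiv\frac{y_{wv}}{1+m_{vw}y_{wv}}=\frac{y_{wv}}{Z_v}+t_v .
\]
Summing over $w$, and writing $c_\gamma=2+\gamma^2/2$, we obtain
\[
\mu_v-\sum_{w\sim v}\frac{\theta_{vw}(\mu_w-\theta_{vw}\mu_v)}{1-\theta_{vw}^2}\equiv-c_\gamma t_v .
\]
The operator on the left is the precision matrix of the Gaussian field $X$ on $A$ with covariances $\theta_{uv}$. At a leaf, $\mu_a=\xi_a$. Solving the system gives
\begin{equation}\label{green}
\mu\equiv\Xi-c_\gamma\sum_vG_vt_v,\qquad G_v=\operatorname{Cov}(X_o,X_v\mid X\text{ at the leaves}),
\end{equation}
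where $\Xi$ is a linear combination of the leaf states.

Let $\iota_w$ be the precision that the leaves below $w$ contribute to $X_w$. Conditioning edge by edge gives
\[
G_v=\frac1{1+\iota_o}\prod_{uw}\frac{\theta_{uw}}{1+(1-\theta_{uw}^2)\iota_w},
\]
where the product is over the edges from $o$ down to $v$. At a tip $\iota_g\le C$, and a child $w$ contributes at most $\theta_{uw}^2\iota_w$ to $\iota_u$. So $\iota_u\le\epsilon^2H$ at inner vertices, by (\ref{gamma}). It follows that $c\theta_{ov}\le G_v\le\theta_{ov}$. There are $2^{h+1}$ tips at distance $2h+1$ from $o$, and hence
\begin{equation}\label{sumG}
\sum_gG_g\ge c\epsilon\sqrt n .
\end{equation}

\emph{Step 2: an orthogonality relation.} We now change coordinates. For each non-pendant edge we use $\log\theta_e$, counting the two edges at $o$ as one. At a tip $g$ with leaves $a,a'$ we use $\kappa_g=\log(\theta_{ga}\theta_{ga'})$ and $\sigma_g=\frac12\log(\theta_{ga}/\theta_{ga'})$. Primes on $m_g$ denote derivatives in $\sigma_g$. With $y=y_{ag}$, $y'=y_{a'g}$ and $\omega^0_g=yy'/(1+yy')$,
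\[
m_g'=\frac{y-y'}{1+yy'},\qquad m_g''=\frac{y+y'}{1+yy'}=m_g-\gamma\omega_g^0 .
\]
Let $\omega_g$ be the component of $\omega_g^0$ orthogonal to $m_g$. It has mean zero, and it is orthogonal to $m'_g$ by symmetry. Its norm is a positive constant, since $\xi_a,\xi_{a'},\xi_a\xi_{a'}$ are linearly independent. We have $\EE[\omega_gm_g'']=-\gamma\|\omega_g\|^2$.

Now $t_g=\omega^0_gy_g/(1+m_gy_g)$, and $m_gy_g/(1+m_gy_g)\in\TT$. So $t_g\equiv\hat t_g:=\omega_gy_g/(1+m_gy_g)$. Put
\[
S=\sum_{v\text{ inner}}G_vt_v+\sum_gG_g\hat t_g .
\]
Since $\Xi$ has mean zero under every $\theta$, it is orthogonal to $\TT$ and to $\CC$. Thus (\ref{green}) gives
\begin{equation}\label{BS}
B=-c_\gamma\langle S,\CC\rangle+c_\gamma\langle\Pi S,\CC\rangle .
\end{equation}

Let $\VV$ be the span of all functions of a single $x_g$, together with all products $\phi_g\phi_{g'}$ with $g\ne g'$ and $\phi_g\in\{m_g,m'_g\}$. For inner $v$, the law $P$ is $Z_v$ times the product of the laws of the three subtrees at $v$. Hence $t_v$ is orthogonal to every function of at most two tips. By (\ref{cut}), if $f$ depends on $x_g$ and $f'$ on the other tips, then
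\begin{equation}\label{factor}
\EE[\hat t_gff']=\EE[\omega_gf]\,\EE[y_gf'] .
\end{equation}
As $\EE y_g=0$, it follows that $S\perp\VV$. In particular $\EE S=0$. The functions $t_v$ for inner $v$ have order $3$, the $\hat t_g$ have order $2$, and $G_g\le C\epsilon\Gamma_{og}$. So Lemma~\ref{var} gives $\|S\|\le\epsilon^3H$.

\emph{Step 3: the information matrix.} Let $D$ be diagonal, with entry $1$ for each $\kappa_g$ and entry $\epsilon^{-2}$ for the other coordinates. We claim that
\begin{equation}\label{sharp}
\Sigma=D\Sigma'D\quad\text{with}\quad\|\Sigma'\|\le H,\quad\text{and hence}\quad\|\Sigma'\|_{\HS}\le H\sqrt n .
\end{equation}
Consider sums $\sum q_{aa'}\xi_a\xi_{a'}$ over the pairs of leaves within a fixed distance of each other. By Lemma~\ref{conc}, their standard deviation is at most $H\|q\|$. The derivative of the mean in a direction $\delta$ is the covariance with $\delta\cdot s$. Therefore
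\[
\sum_{a,a'}(\theta_{aa'}\,\partial_\delta\log\theta_{aa'})^2\le H\,\delta^TI\delta .
\]
Each coordinate is a bounded linear combination of boundedly many nearby $\log\theta_{aa'}$, and these pairs have $\theta_{aa'}\ge c\epsilon^2$. The coordinate $\kappa_g$ is itself such a logarithm, with $\theta_{aa'}=\lambda^2$. This proves (\ref{sharp}).

\emph{Step 4: derivatives of the likelihood.} Write $\ell=\sum_g\ell_g+\Lambda$, where $\ell_g=\log P_\theta(x_g)$ depends only on $\kappa_g$. Put
\[
\Lambda^0=\sum_{\{g,g'\}}\theta_{gg'}m_gm_{g'} .
\]
We claim that $\partial_i\Lambda^0$ has order $2$ at $i$ and that $\partial_i(\Lambda-\Lambda^0)$ has order $3$ there. Likewise, on the path from $i$ to $j$, we claim that $\partial_{ij}\Lambda^0/\Gamma_{ij}$ has order $2$ and that $\partial_{ij}(\Lambda-\Lambda^0)/\Gamma_{ij}$ has order $3$.

To see this, regard $\kappa_g$ and $\sigma_g$ as belonging to the stalk of $g$. If $i$ belongs to the edge $uv$, with $v$ inner, then
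\[
\partial_i\Lambda=\frac{m_{vu}\,\partial_iy_{uv}}{1+m_{vu}y_{uv}} .
\]
Here $m_{vu}$, $y_{uv}$ and the derivatives of $y_{uv}$ in the coordinates of this edge all have order $1$. If $j$ belongs to the same edge, we differentiate this formula directly. Otherwise we may assume that $j$ belongs to an edge $u'v'$ on $v$'s side, directed toward $v$. Then
\[
\partial_{ij}\Lambda=\frac{\partial_iy_{uv}\ \partial_jy_{u'v'}}{(1+m_{vu}y_{uv})^2}\ \theta_{v'v}\prod_w(1+f_w),
\]
where $w$ runs over the $O(h)$ vertices from $v'$ to $v$. Each $1+f_w$ is a partial derivative of $\oplus$, so $f_w$ has order $1$. The same formulas give the derivatives of $\Lambda^0$, if we delete the denominators and the $f_w$ and use $m^0$ for the messages from inner vertices. The claims now follow from Lemma~\ref{typical}.

\emph{Step 5: conclusion.} Let $\delta\cdot s$ be a unit vector of $\TT$. Then $\|D^{-1}\delta\|\le H$ by (\ref{sharp}). The derivatives of $\ell_g$ lie in $\VV$, and so do the first derivatives of $\Lambda^0$ in the coordinates other than the $\kappa_g$. By Step 4 and Lemma~\ref{var}, the remaining part of $\delta\cdot s$ has standard deviation at most $\epsilon H$. Since $S\perp\VV$, and $\VV$ contains the constants,
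\begin{equation}\label{proj}
\|\Pi S\|\le\epsilon H\|S\|\le\epsilon^4H .
\end{equation}

Next write $\CC=s^T\Sigma s+\sum_{i,j}\Sigma_{ij}\partial_{ij}\ell$, and note that $\EE\CC=0$. The coordinates of $s'=Ds$ have order $0$. So, outside a negligible set, all coordinates of $\Sigma's'$ are at most $H$ in absolute value. The difference between the values of $s^T\Sigma s$ at two patterns $x,x'$ is
\[
\bigl(\Sigma's'(x)+\Sigma's'(x')\bigr)\cdot\bigl(s'(x)-s'(x')\bigr).
\]
By Lemma~\ref{conc} and (\ref{gamma}), $s^T\Sigma s$ therefore has standard deviation at most $H\sqrt n$.

We bound the other parts of $\CC$ by Lemma~\ref{var} and (\ref{sharp}).
\begin{itemize}
\item The terms from the $\ell_g$, and the terms $\Sigma_{ij}\partial_{ij}\Lambda$ in which $i$ or $j$ is some $\kappa_g$, have total standard deviation at most $H\sqrt n$.
\item The remaining terms from $\Lambda-\Lambda^0$ have total standard deviation at most $\epsilon^{-1}H\sqrt n$.
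\item The remaining terms from $\Lambda^0$ have total standard deviation at most $\epsilon^{-2}H\sqrt n$. They all lie in $\VV$, except for the multiples of $\partial^2_{\sigma_g}\Lambda^0=m_g''y_g^0$. Here $y_g^0=\epsilon m^0_{vg}$, and $v$ is the inner neighbour of $g$.
\end{itemize}
Thus $\|\CC\|\le\epsilon^{-2}H\sqrt n$, and $\CC$ differs from $\sum_g\Sigma_{\sigma_g\sigma_g}m_g''y_g^0$ by an element of $\VV$ plus a function of norm at most $\epsilon^{-1}H\sqrt n$.

By Step 2, $\hat t_g$ is the only term of $S$ that is not orthogonal to $m_g''y_g^0$. So (\ref{BS}), (\ref{factor}) and (\ref{proj}) give
\[
B=c_\gamma\,\gamma\sum_gG_g\|\omega_g\|^2\,\Sigma_{\sigma_g\sigma_g}\EE[y_gy_g^0]+O(\epsilon^2H\sqrt n).
\]
The covariance of $y_g$ with the state of a nearby leaf is at least $c\epsilon^2$, so $\EE y_g^2\ge c\epsilon^4$. Also $y_g-y_g^0$ has order $3$. Hence $\EE[y_gy_g^0]\ge\frac12\EE y_g^2$. Finally, the score of $\sigma_g$ is $m'_gy_g/(1+m_gy_g)$, so
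\[
\Sigma_{\sigma_g\sigma_g}\ge1/I_{\sigma_g\sigma_g}\ge c/\EE y_g^2 .
\]
Every term in the sum is therefore at least $cG_g$. Now (\ref{sumG}) completes the proof.
\end{proof}

\section{The global maximum on the true tree}\label{global}

We return to $T$, with log-likelihood $\ell_T$. A parameter vector $\theta$ on $T$ induces a parameter vector $\theta_j$ on $A_j$, in which the two edges at $o_j$ are replaced by their geometric mean. It also induces the product $\varphi=\theta_{a_1a_2}$. Let $\tilde\theta_j$ and $\hat\theta_j$ be the vectors of Proposition~\ref{fit} for $A_j$. Let $\tilde\theta$ equal $\tilde\theta_j$ on $A_j$ and $\theta^*$ elsewhere, and put
\[
r(\theta)^2=\|\theta_1-\tilde\theta_1\|^2+\|\theta_2-\tilde\theta_2\|^2+(\varphi-\lambda^3)^2 .
\]
A \emph{clade} is the subtree below a vertex $u\ne o_j$ of $A_j$. We write $\ell_u$ for its log-likelihood and $m_u$ for the message that it sends upward.

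There are far more parameters than sites, so a covering argument over all of them is not available. Instead we use the fact that a perturbation of moderate norm can be large in only a few clades.

\begin{lemma}\label{ulln}
There is a power $L_1$ of $h$ with the following property. If $R$ and $1/\zeta$ are any powers of $h$ not depending on $\beta$, then whp every $\theta$ with $r(\theta)\le R$ satisfies
\[
\overline{\ell_T}(\theta)\le\overline{\ell_T}(\tilde\theta)+\zeta-r(\theta)^2/L_1 .
\]
\end{lemma}

\begin{proof}
Let $\delta_u$ be the restriction of $\theta-\tilde\theta$ to the clade at $u$, extended by zero. Call the clade \emph{light} if $\|\delta_u\|\le\rho$, where $1/\rho$ is a large power of $h$ to be chosen. An edge lies in $O(h)$ clades, so at most $ChR^2/\rho^2$ clades are not light. From now on $u$ ranges over the maximal light clades and the leaves $a_1,a_2$. Let $W$ be the set of edges outside these clades. Then $|W|\le L$, and
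\[
\ell_T=\sum_u\ell_u+\Phi\bigl(\theta_W,(m_u)\bigr),\qquad \Phi=\log\EE_{\theta_W}\prod_u(1+m_u\xi_u).
\]
Here the expectation is over the states $\xi_u$ of the process on $W$, with the observed numbers $m_u$ held fixed. If $u$ is not a leaf, then $m_u$ stays in a fixed interval on which $1+m_u\xi\ge c$ for both values of $\xi$. So $\Phi$ is $C$-Lipschitz in each such $m_u$, whatever $\theta_W$ may be.

Round each parameter in $W$ down to the set $\{0,1/n,\dots,1-1/n\}$. Every transition probability is multiplied by at least $1-C/n$. So $\Phi$ decreases by at most $L/n$, and afterwards $|\Phi|\le L$. Let $\theta'$ consist of these rounded values on $W$, and of $\theta^*+\delta_u$ on the light clades. We shall prove that
\begin{equation}\label{compare}
\overline{\ell_T}(\theta)-\overline{\ell_T}(\tilde\theta)\le\EE[\ell_T(\theta')-\ell_T(\theta^*)]+L_2\sum_u\|\delta_u\|^3+L\sqrt\eta ,
\end{equation}
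where $L_2$ does not depend on $R$, $\zeta$ or $\rho$.

For a local function $\phi$, let $\mathcal P_\phi(x,\delta)$ be its quadratic Taylor polynomial at $\theta^*$. By Lemma~\ref{smooth} and Proposition~\ref{fit}(i), both $\phi(\tilde\theta+\delta)$ at the sampled patterns and $\phi(\theta^*+\delta)$ on $\Omega$ equal
\begin{equation}\label{taylor}
\mathcal P_\phi(x,\delta)+O\bigl(L_2(\sqrt\eta+\|\delta\|^3)\bigr)\qquad(\|\delta\|\le\rho).
\end{equation}
Moreover, $\mathcal P_\phi$ is the inner product of $(1,\delta,\frac12\delta\otimes\delta)$ with the vector $(\phi,\nabla\phi,\nabla^2\phi)$, whose Euclidean norm on $\Omega$ is at most $L$.

First consider $\ell_u$. By (\ref{cut}), its increment under $\delta_u$ is the increment of the log-likelihood $\ell$ of $A_j$, minus the increment of one local function $\phi$. For $\ell$, both the sample increment at $\tilde\theta$ and the expected increment at $\theta^*$ equal $-\frac12\delta_u^TI\delta_u$, up to the error in (\ref{taylor}). This follows from Proposition~\ref{fit}(ii) and Lemma~\ref{smooth}. For $\phi$, use (\ref{taylor}). By the bounded differences inequality, the sample average of its coefficient vector is within $L/\sqrt k$ of the mean, whp for all clades simultaneously.

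Now consider $\Phi$. Use (\ref{taylor}) to replace each non-leaf $m_u$ by $\mathcal P_{m_u}(x,\delta_u)$. Fix $W$ and the rounded $\theta_W$, and consider the resulting class of functions of $x$ indexed by $(\delta_u)$, each set to zero when the pattern of $A_1$ or $A_2$ is outside $\Omega$. Maurer's inequality \cite{maurer} states that, for $M$-Lipschitz functions $\Phi_i$ on a Euclidean space and independent random signs $\varepsilon$,
\[
\EE\sup_f\sum_i\varepsilon_i\Phi_i(f(x_i))\le\sqrt2\,M\,\EE\sup_f\sum_{i,u}\varepsilon_{iu}f_u(x_i).
\]
In our case there are at most $L$ components $f_u$, each a bounded linear functional of a vector of norm at most $L$. So the right side is at most $L\sqrt k$. There are at most $e^{L}$ choices of $W$ and $\theta_W$. By symmetrization, the bounded differences inequality and a union bound, whp all the sample averages are within $L/\sqrt k$ of their expectations.

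Using (\ref{taylor}) once more, we see that the sample average of $\Phi$ at $\theta$ is at most its expectation at $\theta'$, up to the errors in (\ref{compare}). The same argument, with all $\delta_u=0$, compares $\Phi$ at $\tilde\theta$ with its expectation at $\theta^*$. Here the comparison is two-sided, because the two sets of transition probabilities on $W$ agree up to factors $1+O(L\sqrt\eta)$. This proves (\ref{compare}).

We have $\sum_u\|\delta_u\|^3\le\rho R^2$, and we choose $\rho$ so that $L_2\rho R^2\le\zeta/2$. The Kullback--Leibler divergence on $T$ is at least that of each of the marginals on $A_1$, $A_2$ and $\{a_1,a_2\}$. The vectors $\theta'-\theta^*$ and $\theta-\tilde\theta$ differ by at most $L\sqrt\eta$ in norm. So by Lemma~\ref{kl}, the expectation in (\ref{compare}) is at most $-r(\theta)^2/L_1+L\sqrt\eta$. The lemma follows.
\end{proof}

\begin{corollary}\label{local}
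Let $L_3$ be any power of $h$ not depending on $\beta$. Whp, every global maximizer $\theta$ of $\overline{\ell_T}$ satisfies $r(\theta)\le1/L_3$.
\end{corollary}

\begin{proof}
For any clade $u$, we may replace $\theta$ by $\tilde\theta$ on that clade and give the edge above it the parameter $0$. This cannot increase the likelihood, so (\ref{cut}) gives $\overline{\ell_u}(\theta)\ge\overline{\ell_u}(\tilde\theta)-C$. Using (\ref{cut}) again, we obtain
\[
\overline{\ell_T}(\tilde\theta+\delta_u)\ge\overline{\ell_T}(\tilde\theta)-C .
\]
Let $R_0^2=hL_1$, and apply Lemma~\ref{ulln} with $R=3R_0$ and $\zeta=1/(L_1L_3^2)$. If some clade had $\|\delta_u\|>R_0$, a minimal such clade would have $\|\delta_u\|^2\le2R_0^2+2$. The last display would then contradict the lemma. So all four maximal clades have $\|\delta_u\|\le R_0$, and $r(\theta)\le R$. Since $\overline{\ell_T}(\theta)\ge\overline{\ell_T}(\tilde\theta)$, the lemma gives $r(\theta)^2\le L_1\zeta$.
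\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}

\subsection{The distance method succeeds}
The mean of $\xi_a\xi_{a'}$ is the exponential of minus the distance between $a$ and $a'$. Let $M=c_1\log\log n$, with $c_1$ large. Polylogarithmically many sites suffice, whp, to estimate all these means to within $e^{-M}/1000$. The resulting distance estimates are accurate to within $1/100$ whenever the true or the estimated distance is below $M+1/100$.

By \cite[Theorem 1 and Corollary 1]{dmr}, a polynomial-time algorithm recovers a tree from such estimates under two conditions. Every edge must be longer than $4/100$, and every edge must lie on a path between leaves of length less than $M/2-1/40$. Both conditions hold for $T$.

Now suppose that another model is within variational distance $ce^{-M}$ of the true one. Its distances are then accurate in the same sense. By the four-point condition, its tree displays every quartet of $T$ that spans a bounded number of edges. These include the short quartets of $T$, which are formed from closest leaves in the four subtrees around an interior edge. A binary tree is the only tree that displays all its short quartets \cite{essw}, so the two trees are equal. Thus $d\ge ce^{-M}$, which proves (i).

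\subsection{MLE fails}
The fitted quantities in $A_1$ are almost independent of the rest of the data, in the following sense.

\begin{lemma}\label{perm}
Let $f_i$ be vectors of norm at most $L$, obtained by applying one function to the pattern of $A_1$ at site $i$ and to $\hat\theta_1$. Let $f_i'$ be numbers with $|f'_i|\le L$, determined by the data outside $A_1$. Then whp $\|\overline{ff'}-\overline f\;\overline{f'}\|\le L\tau$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of sites at which the state is redrawn on the edge $p_1o_1$. Whp it omits at most $2\tau k$ sites. Given $\mathcal D$, permuting the patterns of $A_1$ within $\mathcal D$ preserves the joint law of the data and does not change $\hat\theta_1$. Under a uniformly random permutation, $\sum_{\mathcal D}f_if'_i$ has mean $|\mathcal D|^{-1}\sum_{\mathcal D}f_i\sum_{\mathcal D}f_i'$ and mean square deviation at most $Lk$. Apply Chebyshev's inequality.
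\end{proof}

Let $\ell_0(\varphi)$ be the log-likelihood of the pair $a_1,a_2$, and put
\[
E=\overline\ell(\hat\theta_1)+\overline\ell(\hat\theta_2)+\overline{\ell_0}(\lambda^3),
\]
where the first two terms use the data on $A_1$ and $A_2$ respectively. All the statements below hold whp.

\emph{The true tree.} Let $\theta$ maximize $\overline{\ell_T}$, and put
\[
r=\|\theta_1-\hat\theta_1\|+\|\theta_2-\hat\theta_2\|+|\varphi-\lambda^3| .
\]
By Corollary~\ref{local} and Proposition~\ref{fit}(iii), we may assume that $r$ is below any prescribed $1/L$. The same proposition then gives
\begin{equation}\label{three}
\overline\ell(\theta_1)+\overline\ell(\theta_2)+\overline{\ell_0}(\varphi)\le E-r^2/L+L/\sqrt k .
\end{equation}
The likelihood of a pattern on $T$ is the product of its three marginal likelihoods and a factor $1+\Delta$, where
\[
\Delta=\nu_1M_1Y_1+\nu_2M_2Y_2+\nu_1\nu_2M_1M_2Y_{12}.
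\]
Here $\nu_j$ is the fitted parameter of $o_jp_j$, and $M_j$ is the posterior mean of $\xi_{o_j}$ given the leaves of $A_j$. The quantities $Y_j$ and $Y_{12}$ are the posterior means of $\xi_{p_j}$ and $\xi_{p_1}\xi_{p_2}$ given the states at $a_1,a_2$. All of these are bounded, so $\log(1+\Delta)\le\Delta-c\Delta^2$.

Let $m,m'$ be the messages sent by the two children of $o_j$, and let $\vartheta,\vartheta'$ be the fitted parameters of their edges. By (\ref{rec}), $M_j$ is a combination, with coefficients $\vartheta,\vartheta',\gamma\vartheta\vartheta'$, of the three local functions
\[
\frac m{1+\vartheta\vartheta'mm'},\qquad\frac{m'}{1+\vartheta\vartheta'mm'},\qquad\frac{mm'}{1+\vartheta\vartheta'mm'} .
\]
These depend on $\theta$ only through $\theta_j$, and they have mean zero at $\theta^*$. At the sampled patterns they differ from their values at $\theta^*$ by $O(L(\sqrt\eta+r))$. In particular $|\overline{M_j}|\le L(\sqrt\eta+r)$. Also $|\overline{Y_j}|\le Cr+L/\sqrt k$, because $Y_j$ has mean zero under the fitted law of $a_1,a_2$.

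Expand the three local functions to first order about $\hat\theta_j$, with error $O(Lr^2)$. Apply Lemma~\ref{perm} to their values and gradients at $\hat\theta_j$, taking for $f'$ the indicators of the four patterns of $a_1,a_2$. This gives
\[
|\overline{M_jY_j}|\le|\overline{M_j}|\,|\overline{Y_j}|+L(\tau+r^2)\le L(\tau+r\sqrt\eta+r^2).
\]

A cruder estimate is enough for the other terms. Evaluate the local functions at $\theta^*$, replace sample averages by expectations, and treat $A_1$, $A_2$ and $\{a_1,a_2\}$ as independent. This changes the average of any product of the $M$'s and $Y$'s that occurs in $\Delta$ or $\Delta^2$ by $O(L(\sqrt\eta+r))$. After the replacement, the three terms of $\Delta$ are orthogonal and have mean zero. Furthermore $\EE M_j^2\ge c\epsilon^2$ and $\EE Y_j^2\ge c$, as we see from their covariances with a nearby leaf. Hence
\[
\overline{\log(1+\Delta)}\le L(\nu_1+\nu_2)(\tau+r\sqrt\eta+r^2)-c\epsilon^2(\nu_1^2+\nu_2^2)\le L(\tau^2+r^2\eta+r^4).
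\]
The last two terms are absorbed by $r^2/L$ in (\ref{three}). We conclude that
\begin{equation}\label{true}
\max_\theta\overline{\ell_T}(\theta)\le E+L\tau .
\end{equation}

\emph{A wrong tree.} Let $\hat\mu_j$ be the posterior mean of $\xi_{o_j}$ given the leaves of $A_j$, computed with $\hat\theta_j$. By Propositions~\ref{fit}(iv) and~\ref{nonzero}, the averages of $\hat\mu_1$ and $\hat\mu_2$ have the same sign, and each has absolute value at least $c\epsilon\eta$. So Lemma~\ref{perm} gives
\[
\overline{\hat\mu_1\hat\mu_2}\ge c\epsilon^2\eta^2 .
\]
Form $T'$ as follows. Keep $\hat\theta_j$ on $A_j$, and join $o_1$ and $o_2$ to a new vertex by edges with parameter $\sqrt\nu$. Here $\nu=c'\epsilon^2\eta^2$, for a small constant $c'>0$. Join $a_1$ and $a_2$ to a second new vertex by edges with parameter $\lambda^{3/2}$, and connect the two new vertices by an edge with parameter $\tau$.

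Then $T'\ne T$. Its lengths lie in $[1/10,\,c_0\log\log n]$, since each coordinate of $\hat\theta_j$ is within $L\sqrt\eta$ of its true value. By (\ref{cut}), its average log-likelihood is
\[
E+\overline{\log(1+\nu\hat\mu_1\hat\mu_2)}+O(\tau)\ \ge\ E+c\nu\epsilon^2\eta^2-C\nu^2-C\tau\ \ge\ E+c\epsilon^4\eta^4 .
\]
Since $\tau=\eta^5$, comparison with (\ref{true}) proves (ii). \qed

\subsection{An upper bound}
For comparison we record the bound given by the standard bracketing argument \cite{ws}. It is a continuous counterpart of the polynomial bound in \cite{rs}.

\begin{proposition}\label{upper}
For any $\pi$ and any binary tree with $n$ leaves and $d>0$, MLE returns the true tree with probability at least $1-\varepsilon$ whenever
\[
k\ge Cd^{-2}\bigl(n\log(2n/d)+\log(1/\varepsilon)\bigr).
\]
\end{proposition}

\begin{proof}
Let $P$ be the generating distribution. Round the parameters of any wrong tree down to multiples of $cd^2/n$. This replaces its distribution $P'$ by a distribution $P''$ with $P'\le e^{d^2/64}P''$. So $P''$ is at variational distance at least $d/2$ from $P$, and $\sum_x\sqrt{PP''}\le e^{-d^2/32}$. The likelihood of $P'$ can reach that of $P$ only if
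\[
\prod_i\sqrt{P''(x_i)/P(x_i)}\ge e^{-kd^2/128}.
\]
By Markov's inequality this has probability at most $e^{-kd^2/64}$. There are at most $(2n/d)^{Cn}$ choices of $P''$.
\end{proof}

\noindent\textbf{Remarks}
\begin{itemize}
\item Consider the least number of sites beyond which MLE always succeeds with probability at least $1/2$ on the trees of Theorem~\ref{main}. It lies between $\sqrt n$ and $n(\log n)^{O(1)}$. We have not determined its exponent. We have shown failure at one value of $k$ for each of these trees, and we make no claim about smaller values.
\item Our longest edges have length of order $\log\log n$. Whether such a separation occurs with all lengths in a fixed interval is not settled here.
\item The proof takes $\pi$ to be known, and it uses $\gamma\ne0$ in Proposition~\ref{nonzero}. For the CFN model, exchanging the two states preserves the likelihood and reverses every message, so $B=0$ and this mechanism is absent.
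\end{itemize}

\end{document}
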